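# A Shorter Proof that LLM Query Scheduling with Prefix Reuse is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Dexter et al. proved that it is NP-hard to decide whether a stream of large language model (LLM) queries can be served within a given time-to-first-token (TTFT) when consecutive prompts reuse their common prefix. Their reduction uses four classes of queries, three of which exist only to cut the timeline into windows. We give a reduction with no such gadgets: one set of two-token prompts is submitted at regular intervals, and correctness follows by counting tokens. The same argument covers every rational value of the attention cost, and a short encoding step gives hardness over a binary alphabet. We also give a short proof of their comparison of the $k$-LPM scheduler with first-come-first-serve and longest-prefix-match.

## 1 Introduction

An LLM server that keeps a processed prompt in its cache can skip the part of the next prompt that agrees with it. RadixAttention [Zheng et al., 2024] automates this reuse, so the cost of a query depends on the order of service. Serving similar prompts together saves work, but it can leave older queries waiting.

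Dexter et al. [2025] formalized this tension. Their main complexity result, Theorem 1 of their paper, says that deciding whether all queries can meet a common TTFT constraint is NP-hard. Their reduction from 3-PARTITION has one query per integer, two long queries that block the ends of the timeline, and two staggered classes of identical queries that act as dividers. The proof fixes the positions of the blockers, confines the other queries between them, fixes the positions of the dividers, and then measures the gaps.

In this work, we show that neither blockers nor dividers are needed. If the prompts that encode the integers are simply submitted again and again, each new submission forces a cut in the schedule.

### 1.1 Contributions

- In Section 3.1, we prove the hardness theorem using a single set of prompts (Theorem 1). The only outside result used is the strong NP-hardness of 3-PARTITION.
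- Our prompts have equal length, so the attention cost $c_{\mathrm{attn}}$ changes only the unit of time. The original proof equates processing time with length, which is the case $c_{\mathrm{attn}}=0$.
- Both reductions use an alphabet that grows with the instance. In Section 3.2, we reduce it to two letters (Corollary 2).
- In Section 4, we treat the other headline result of Dexter et al., the guarantee for $k$-LPM (Theorem 3 and Corollary 4). We shorten its proof and supply a hypothesis that its statement needs.

### 1.2 Related work

The closest work is that of Dexter et al. [2025]. We take from it the model, the statements, the choice of 3-PARTITION, and the idea of leaving no spare time so that all available reuse is forced. We use none of its results. Later work on prefix caching includes load-aware schedulers [Alikhani et al., 2026] and a hardness result for cache placement [Wang and Buyya, 2026], which is a different problem.

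Related questions are classical in scheduling with set-up times. Divakaran and Saks [2011] prove that minimizing maximum flow time with set-ups is NP-hard, and Cheng et al. [2003] prove strong NP-hardness for maximum lateness. We have compared only with the statements of these two results. Frederickson and Wittman [2009, Theorem 7.1] give a short reduction from PARTITION for routing on a tree with equal time windows. It already uses two end requests and a staggered pair of requests at one location. It relies on edge lengths written in binary, so it does not give hardness for prompts written out token by token.

Serving many identical requests for the price of one is the defining feature of broadcast scheduling, where minimizing the maximum response time is NP-complete [Chang et al., 2008]. We recall from hardness proofs in that area the device of requesting a whole collection repeatedly to make a schedule rigid. To our knowledge, the reduction below is new.

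### 1.3 Notation

For strings $\mathbf x$ and $\mathbf y$, we write $|\mathbf x|$ for the length of $\mathbf x$ and $\mathrm{Overlap}(\mathbf x,\mathbf y)$ for the length of their longest common prefix. The letters of the alphabet are called tokens.

## 2 Computational model of RadixAttention

We recall the model of Dexter et al. [2025], in which the cache holds only the most recent prompt.

**Definition 1** (Query stream). A query stream is a finite list $\mathcal Q=(\mathbf x_i,t_i)_{i\in[n]}$ of prompts $\mathbf x_i$ and arrival times $t_i\ge0$.

**Definition 2** (LLM instance computation). Fix $c_{\mathrm{attn}}\ge0$. For a processing order $j_1,\dots,j_n$, the completion times are $R(j_1)=(1+c_{\mathrm{attn}}|\mathbf x_{j_1}|)\,|\mathbf x_{j_1}|$ and, for $\ell>1$,

$$
R(j_\ell)=\max\{R(j_{\ell-1}),t_{j_\ell}\}+(1+c_{\mathrm{attn}}|\mathbf x_{j_\ell}|)\bigl(|\mathbf x_{j_\ell}|-\mathrm{Overlap}(\mathbf x_{j_\ell},\mathbf x_{j_{\ell-1}})\bigr).
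$$

The TTFT of query $i$ is $R(i)-t_i$. An order is *feasible* for the constraint $T$ if every query $i$ completes by its *deadline* $t_i+T$.

As written, this definition starts the first query at time $0$ whatever its arrival time. The proofs in Section 3 apply unchanged if that query must also wait for its arrival.

We say that a query *computes* the tokens beyond its overlap with the preceding prompt. When all prompts have length $L$, we take $1+c_{\mathrm{attn}}L$ as the unit of time. Each computed token then costs one unit, and an immediate repeat of a prompt costs nothing.

## 3 Complexity of scheduling under TTFT constraints

### 3.1 NP-hardness from one repeated set of prompts

The following problem is NP-hard even when its numbers are written in unary [Garey and Johnson, 1979, problem SP15].

**Definition 3** (3-PARTITION). Given integers $a_1,\dots,a_{3m}$ with $H/4<a_j<H/2$ and $\sum_j a_j=mH$, decide whether they can be split into $m$ parts, each of sum $H$.

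The idea is to represent each integer by a user whose prompts share their first token. A user who starts at time $b$ completes prompts at times $b+2,b+3,\dots$, but not at time $b+1$. Now submit all prompts again at time $t+2$. The prompts completed before then must be served a second time. They contain $t$ tokens if a user starts at time $t$, and $t+1$ tokens otherwise. We set the deadline to leave room for exactly $t$.

**Theorem 1.** *For every rational $c_{\mathrm{attn}}\ge0$, it is NP-hard to decide whether a query stream has a feasible order for a given TTFT constraint $T$. This holds even if every prompt has two tokens.*

*Proof.* Take an instance of 3-PARTITION and put $N=mH$. Doubling all numbers if necessary, assume that every $a_j\ge2$.

*Query construction.* Give user $j$ its own $a_j$ tokens: one user token and $a_j-1$ document tokens. Its prompts are the $a_j-1$ strings consisting of the user token followed by one of the document tokens. There are $N$ tokens in all.

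For each $t\in\{0,H,\dots,N-H\}$, one copy of every prompt arrives at time $t+2$. Call these queries *burst $t$*. To get the server started, one more copy of a prompt of user $1$ arrives at time $0$. Set $T=N-2$, so that

$$
\text{burst } t \text{ arrives at time } t+2 \text{ and has deadline } N+t.
$$

The stream has at most $mN$ queries, so the reduction takes polynomial time.

*From a partition to a schedule.* List the prompts user by user and the users part by part, beginning with the prompt that arrives at time $0$. Pass through the list once, staying with each prompt as long as a copy of it is waiting. Then pass through it again to serve the remaining copies.

Burst $0$ arrives just as the first prompt is completed, so the first pass never idles. It ends at time $N$, and all the queries it serves are on time. It also starts a new user at each $t\in\{0,H,\dots,N-H\}$, whose first prompt is completed at time $t+2$. Hence the first pass misses a query of burst $t$ only if its user was served during $[0,t]$. These users come first in the list and have $t$ tokens in total. All queries have arrived by time $N$, so the second pass finishes these users by time $N+t$.

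*From a schedule to a partition.* Fix a feasible order, and call the queries completed by time $N$ the first pass. It includes burst $0$, which contains all $N$ tokens. So during $[0,N]$ the server never idles and computes each token exactly once. In particular, it never returns to a user or a prompt that it has left. The users therefore tile $[0,N]$ with intervals of lengths $a_j$, and all first-pass copies of any one prompt complete at the same instant.

Suppose that some $t\in\{H,\dots,N-H\}$ lies strictly inside a user's interval. Then a prompt is completed at time $t+1$, and the prompts completed by then contain $t+1$ tokens. Their copies in burst $t$ arrive at time $t+2$, too late for the first pass. None of these $t+1$ tokens is cached at time $N$, because the last user starts at time at least $N-H+1\ge t+1$. All of them must therefore be computed again during $[N,N+t]$, which is impossible.

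Thus no user's interval crosses a multiple of $H$, and the tiling splits the $a_j$ into $m$ parts of sum $H$. $\square$

### 3.2 Hardness over a fixed alphabet

A real model has a fixed vocabulary. The next step shows that the growing alphabet of Theorem 1 is only a convenience.

**Corollary 2.** *For every rational $c_{\mathrm{attn}}\ge0$, the problem remains NP-hard for equal-length prompts over $\{0,1\}$.*

*Proof.* Let the stream above have $n$ queries, number its tokens $1,\dots,N$, and put $M=nN$. Replace token $i$ by the block $1^i0^{M-i}$. Keep the same arrival times and the same $T$, now measured in units of $M(1+2c_{\mathrm{attn}}M)$, the cost of one block.

Distinct blocks overlap in fewer than $N$ letters. So, in any fixed order, the cost of each query does not increase, and it drops by less than $N/M=1/n$. By the recurrence in Definition 2, each completion time does not increase, and it drops by less than $1$. The old completion times and the deadlines are integers, so exactly the same orders are feasible. $\square$

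## 4 The $k$-LPM scheduling algorithm

First-come-first-serve (FCFS) always serves the oldest waiting query. Longest-prefix-match (LPM) serves a waiting query of largest overlap with the cache, breaking ties uniformly at random. The $k$-LPM algorithm of Dexter et al. works in rounds, each made of one FCFS step followed by $k-1$ LPM steps.

### 4.1 Data generative model

**Definition 4** (Regular arrival shuffled queue). There are $n/k$ users with $k$ queries each. A prompt consists of its user's prefix of length $u$ followed by a document of length $d$. Two prompts overlap in $u$ tokens if they have the same user, and in none otherwise. The arrival times $s,2s,\dots,ns$ are assigned in uniformly random order. Processing starts at a time $T_0\ge sn$.

### 4.2 TTFT improvement from $k$-LPM

The next two statements are Theorem 2 and Corollary 3 of Dexter et al. [2025]. Their proofs are in Appendix A.

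**Theorem 3.** *Fix $u,d,k,s$ and $\epsilon\in(0,1)$, and let $c_{\mathrm{attn}}=0$. In the queue of Definition 4, the maximum TTFT satisfies the following bounds.*

- **(LPM)** *It is at least $T_0+(1-\epsilon)\,n(u/k+d)$, with probability tending to $1$ as $n\to\infty$.*
- **(FCFS)** *It is at least $T_0+(1-\epsilon)\,n(u+d-s)$, with probability tending to $1$ as $n\to\infty$.*
- **($k$-LPM)** *If $s\le u+kd$, it is at most $T_0+n(u/k+d-s/k)$ for every arrival order.*

The original statement omits the condition $s\le u+kd$, but it is necessary. The oldest query has TTFT $T_0+u+d-s$, which exceeds the last bound for large $n$ when $s>u+kd$. We have also made the intended range $\epsilon<1$ explicit.

**Corollary 4.** *Let $0<s<u$, $k>1$ and $c_{\mathrm{attn}}\ge0$. With probability tending to $1$ as $n\to\infty$, the maximum TTFT of $k$-LPM is smaller than those of both LPM and FCFS.*

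## 5 Future work

Our reduction separates feasible from infeasible instances by the cost of a single token, so it gives no constant-factor hardness of approximation. A natural next question is whether the smallest achievable maximum TTFT admits a polynomial-time approximation scheme. It would also be useful to know how much of the argument survives when the cache holds several prompts.

## A Proofs for Section 4

The two lower bounds and the corollary condense the arguments of Dexter et al. [2025]. For the upper bound, they maximize the minimum of two estimates. We replace this by one observation about rounds.

### A.1 Proof of Theorem 3

Say that the query arriving at time $is$ has *rank* $i$. All queries are present at time $T_0$. A query costs $d$ if it follows a query of the same user, and $u+d$ otherwise.

**LPM.** The algorithm serves the users one at a time and finishes at time $T_0+n(u/k+d)$. Its order is independent of the ranks. Put $r=\lceil n^{2/3}\rceil$. The probability that none of the last $r$ queries served has rank at most $r$ is at most $(1-r/n)^r\le e^{-r^2/n}$, which tends to $0$. Any such query has TTFT at least $T_0+n(u/k+d)-r(u+d+s)$, and $r=o(n)$.

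**FCFS.** Let $X$ count the pairs of consecutive ranks that have the same user. Then $\mathbb E X=(n-1)\frac{k-1}{n-1}=k-1$, so $X\le\sqrt n$ with probability tending to $1$ by Markov's inequality. The last query has TTFT $T_0+n(u+d-s)-uX$, which gives the bound when $s<u+d$. When $s\ge u+d$, the first query's TTFT, $T_0+u+d-s$, meets the bound as soon as $(1-\epsilon)n\ge1$.

**$k$-LPM.** Each round serves all $k$ queries of one user and takes time $u+kd$. Since every round removes the oldest remaining query, round $j$ serves only ranks at least $j$. Its queries therefore have TTFT at most $T_0+j(u+kd-s)$. The bound follows from $j\le n/k$ and $s\le u+kd$. $\square$

### A.2 Proof of Corollary 4

All prompts have length $u+d$. Dividing all times by $1+c_{\mathrm{attn}}(u+d)$ gives the case $c_{\mathrm{attn}}=0$ with a gap $s'\in(0,u)$, and the proof above does not require the gap to be an integer. Since $k>1$,

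$$
d+\frac{u-s'}{k}<\min\Bigl\{d+\frac uk,\; d+u-s'\Bigr\}.
$$

Theorem 3 with a sufficiently small $\epsilon$ now gives the claim. $\square$
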